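# Smooth-ish Functions: Second-order Complexity from Smoothness Along the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-aware scalings of gradient descent are analyzed under two assumptions that constrain the objective only along its gradient. Together they give an $\mathcal O(\varepsilon^{-2})$ bound for finding an $\varepsilon$-stationary point. We ask what these assumptions imply in other directions, and what each achieves alone. We show that if the Hessian is Lipschitz along negative-gradient rays, then the gradient norm is weakly convex in every direction. This gives a deterministic method for nonconvex problems in $\mathbb R^d$ that needs $\tilde{\mathcal O}(d\,\varepsilon^{-3/2})$ function values, gradients and Hessian-gradient products. It matches the exponent of cubic regularization without a Lipschitz gradient, a Lipschitz Hessian, or the second assumption. The two assumptions together bound the largest Hessian eigenvalue on sublevel sets. The second assumption alone gives no complexity bound for deterministic gradient methods, even in the plane, but it suffices for gradient descent once its sign restriction is removed.

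## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is of class $C^2$ and need not be convex. Write $g=\nabla f$ and $H=\nabla^2 f$. Starting from $x_0$, with $\Delta\triangleq f(x_0)-\inf f<\infty$, we seek a point with $\|g\|\le\varepsilon$. Gradient descent (GD) finds one in $\mathcal O(\varepsilon^{-2})$ iterations if $g$ is Lipschitz. Cubic regularization needs $\mathcal O(\varepsilon^{-3/2})$ iterations if $H$ is Lipschitz [15].

Smee, Roosta and Wright [17] scale the gradient using the single product $Hg$. Their method moves only along $-g$, so they replace both Lipschitz conditions by directional ones.

**Assumption 1 (Hessian Directional Smoothness).** For some $L_2>0$, all $x$ and all $t\ge0$,
$$\|H(x-tg(x))-H(x)\|\le tL_2\|g(x)\|.$$

**Assumption 2 (Hessian-gradient Directional Smoothness).** For some $L_1\ge0$, the bound $\|Hg\|\le L_1\|g\|$ holds wherever $\langle g,Hg\rangle>0$.

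Under both assumptions, they prove an $\mathcal O(\varepsilon^{-2})$ iteration bound. The second-order rate looks out of reach, because a Newton step leaves the gradient ray, and Assumption 1 gives no Taylor bound off that ray. This leads to our question: *What does smoothness along the gradient imply in the other directions, and is it enough for second-order complexity?*

**Contributions.** We treat the assumptions together and then separately.

1. In Section 2, we show that Assumption 1 makes $\|g(x)\|+\frac{L_2}{2}\|x\|^2$ convex. The two assumptions together imply $H\preceq(L_1+3\sqrt{L_2\|g\|})I$, which is sharp up to the constant 3.
2. In Section 3.1, we prove our main result. Under Assumption 1 alone, $\tilde{\mathcal O}(d\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2}+d)$ evaluations of $(f,g,Hg)$ suffice.
3. In Section 3.2, we show that Assumption 2 alone gives no bound for deterministic gradient methods, and no dimension-free bound for any deterministic method. If $\|Hg\|\le L_1\|g\|$ holds everywhere, then plain GD has its classical rate.

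## 2 Directional Smoothness

We first describe the structure that the assumptions impose on $f$. Proofs are in Appendix A. Throughout, $B(x,r)$ is a closed ball, and $f$ needs to be bounded below only where $\Delta$ appears.

### 2.1 Our Approach

For a step $p=-tg(x)$ with $t\ge0$, integrating Assumption 1 gives the bounds used in [17]:
$$
\begin{aligned}
\|H(x+p)-H\|&\le L_2\|p\|,\\
\|g(x+p)-g-Hp\|&\le\tfrac{L_2}{2}\|p\|^2,\\
\big|f(x+p)-f-\langle g,p\rangle-\tfrac12\langle p,Hp\rangle\big|&\le\tfrac{L_2}{6}\|p\|^3.
\end{aligned}\tag{1}
$$
We have two ways of carrying this information off the ray.

**Convexity of the Gradient Norm.** If $f$ is $C^3$, the Hessian of $\frac12\|g\|^2$ is $H^2+\nabla^3f[g]$. The only third derivative here is taken along $g$, and that is the one Assumption 1 controls.

**Theorem 2.1 (Hidden Convexity).** *Under Assumption 1, the function $x\mapsto\|g(x)\|+\frac{L_2}{2}\|x\|^2$ is convex on $\mathbb R^d$.*

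Where $g\ne0$, the gradient of $\|g\|$ is $Hg/\|g\|$. The product used for Hessian-aware scaling is therefore a first-order oracle for a convex function.

**Incoming Rays.** Only one gradient ray leaves $x$, but others pass through it. Fix $c,r>0$, and let $y$ maximize $f-\frac c2\|\cdot-x\|^2$ over $B(x,r)$. The optimality conditions give $g(y)=\mu(y-x)$ for some $\mu\ge c$, that is,
$$x=y-g(y)/\mu.\tag{2}$$
Hence (1) applies to the step from $y$ to $x$. Maximality bounds the curvature at $y$, and the ray carries that bound to $x$.

**Theorem 2.2 (Hidden Curvature Bound).** *Let Assumption 1 hold, and suppose $\langle g,Hg\rangle\le L_1\|g\|^2$ everywhere, as is the case under Assumption 2. Then for all $x$,*
$$H(x)\preceq\big(L_1+3\sqrt{L_2\|g(x)\|}\big)I.$$
*In particular, $H\preceq\big(L_1+3L_2^{1/2}(2L_1\Delta)^{1/4}\big)I$ on $\{f\le f(x_0)\}$.*

Thus, on the initial sublevel set, the two assumptions imply the upper curvature bound used in the textbook analysis of GD.

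**Basic Properties.** Without Assumption 2, the same tools give polynomial control of the gradient.

**Lemma 2.3 (Polynomial Growth).** *Let Assumption 1 hold, and let $D>0$ satisfy*
$$\|H(x_0)\|\le L_2D,\qquad\|g(x_0)\|\le L_2D^2,\qquad\Delta\le L_2D^3.$$
*There is an absolute constant $C$ such that, for all $x,y\in B(x_0,D)$,*
$$\|g(x)\|\le CL_2D^2,\qquad\|g(x)-g(y)\|\le CL_2D^{3/2}\|x-y\|^{1/2}.$$

*Remark 2.4.* The examples in Appendix A.4 show the limits of these results. In Theorem 2.2, the constant 3 cannot be lowered below 1, and there is no analogous lower bound on $H$. The Lipschitz constant $L_H$ of the Hessian is not bounded in terms of $L_2$, even when $f$ is bounded below.

### 2.2 Related Works

**Weakened Smoothness.** Smoothness along gradient steps is studied in [14, 18]. The bound $\|Hg\|\le L_1\|g\|$ arises in [16] as a consequence of moral smoothness. Second-order analyses may assume a Lipschitz Hessian only on the path of the iterates [4], but that path contains the Newton steps. Generalized smoothness conditions [7, 12] let derivative bounds grow with $\|g\|$, while still imposing them in all directions. Theorem 2.2 derives a one-sided condition of this type.

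**Complexity with a Lipschitz Hessian.** The exponent $3/2$ is optimal among dimension-free bounds [3]. If each Hessian is assembled from $d$ products, cubic regularization costs $\mathcal O(d\sqrt{L_H}\Delta\varepsilon^{-3/2})$. Adil et al. [1] reduce the leading factor to $d^{1/3}$, up to logarithms. When the gradient is also Lipschitz, the optimal dimension-free first-order exponent is $7/4$ [11, 19], and step size selection alone attains it [8, 13]. All these bounds are stated in terms of $L_H$. We know of no earlier $\varepsilon^{-3/2}$ bound in terms of $L_2$.

**Borrowed Techniques.** The closest algorithm is that of Hinder [9], who applies cutting planes to a proximal regularization of $f$, assuming Lipschitz first and third derivatives. We apply them to the gradient norm. For a Lipschitz Hessian, Theorem 2.1 is a standard fact about convex composite functions [6]. The quantity $\langle g,Hg\rangle$ is the infinity Laplacian, and maximizing over balls is a standard device in its theory [5]. Our lower bound uses a resisting oracle that plants gradients at the query points, as in [10]. The new step is to do so while preserving Assumption 2.

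## 3 Convergence Analyses

We now take each assumption alone. Proofs are in Appendix B.

### 3.1 Hessian Directional Smoothness Alone

Set $\beta=10^5L_2$ and $g_k=g(x_k)$. Define a subproblem, a radius and a merit function by
$$P_k(y)\triangleq\|g(y)\|+\frac\beta2\|y-x_k\|^2,\qquad R_k\triangleq\sqrt{\frac{\|g_k\|}{\beta}},\qquad\Psi\triangleq f+\frac{4\|g\|^{3/2}}{\sqrt\beta}.$$
By Theorem 2.1, $P_k$ is $(\beta-L_2)$-strongly convex. Its minimizer $z_k$ lies in $B(x_k,2R_k)$, because $P_k(z_k)\le\|g_k\|$. If $g(z_k)\neq0$, optimality gives
$$\|H(z_k)g(z_k)\|=\beta\|z_k-x_k\|\,\|g(z_k)\|.$$
So the inequality in Assumption 2 holds at $z_k$ with a constant of order $\sqrt{L_2\|g_k\|}$. This permits a long gradient step from $z_k$. As in [17], we use a longer step when the curvature along the gradient is sufficiently negative.

**Lemma 3.1 (Per-iteration Descent).** *Let Assumption 1 hold and let $g_k\neq0$. Then*
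$$\Psi(y)\le\Psi(x_k)-0.08\,\|g_k\|R_k,$$
*where $y=z_k$ if $\|g(z_k)\|\le0.9\|g_k\|$, and otherwise $y=z_k-jR_k\,g(z_k)/\|g(z_k)\|$ for some $j\in\{1,1600\}$.*

We approximate $z_k$ by the center of gravity method. Consider a continuous convex function on a convex body in $\mathbb R^d$, with values in $[-A,A]$. After $N$ value and subgradient queries, the best query point of this method is within
$$2A(1-1/e)^{N/d}\tag{3}$$
of the minimum value [2, Theorem 2.1].

> **Algorithm 1: Gradient Steps with Gradient-norm Correction**
>
> **Input:** $x_0$, $L_2$, a tolerance $\varepsilon>0$, and an integer $N$.
>
> Stop as soon as any evaluated point has $\|g\|\le\varepsilon$. For $k=0,1,\dots$:
>
> 1. Apply $N$ steps of the center of gravity method to $P_k$ on $B(x_k,2R_k)$. Let $w_k$ be the best query point.
> 2. Form the trial points $w_k-jR_k\,g(w_k)/\|g(w_k)\|$ for $j\in\{0,1,1600\}$.
> 3. Let $x_{k+1}$ be a trial point with the smallest value of $\Psi$.

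**Theorem 3.2 (Second-order Complexity).** *Let Assumption 1 hold, let $f$ be bounded below, and set*
$$\Lambda\triangleq2+\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}+\frac{\|g(x_0)\|}{\varepsilon}+\frac{\|H(x_0)\|}{\sqrt{L_2\varepsilon}}.$$
*There is an absolute constant $C$ such that, if $N\ge Cd\log\Lambda$, Algorithm 1 finds a point with $\|g\|\le\varepsilon$ within $\mathcal O(1+\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2})$ iterations. For $N=\lceil Cd\log\Lambda\rceil$, the number of evaluations of $(f,g,Hg)$ is*
$$\mathcal O\Big(d\Big(1+\frac{\sqrt{L_2}\,\Delta}{\varepsilon^{3/2}}\Big)\log\Lambda\Big).$$

The implied constants are absolute. The sizes of the gradient and Hessian enter only at $x_0$, and only inside the logarithm.

### 3.2 Hessian-gradient Directional Smoothness Alone

Assumption 2 is silent where $\langle g,Hg\rangle\le0$. Such points look harmless, since the curvature there favors descent. This exemption turns out to decide whether the assumption is useful alone. Without it, Assumption 1 is not needed for the $\varepsilon^{-2}$ rate.

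**Proposition 3.3 (Descent Without the Sign Restriction).** *Suppose $L_1>0$ and $\|Hg\|\le L_1\|g\|$ everywhere. Then*
$$f(x-tg(x))\le f(x)-\tfrac t2\|g(x)\|^2\qquad\text{for }0\le t\le1/(4L_1).$$
*Hence GD with step size $1/(4L_1)$ reaches $\|g\|\le\varepsilon$ within $\lceil8L_1\Delta\varepsilon^{-2}\rceil$ iterations.*

This covers every convex function satisfying Assumption 2, since for such functions $\langle g,Hg\rangle=0$ forces $Hg=0$. For nonconvex functions, the exemption allows every observed gradient to be misleading.

**Theorem 3.4 (Planted Gradients).** *Let $e,v\in\mathbb R^d$ be orthonormal, and let $Q\subset e^\perp$ be finite. There is a $C^\infty$ function $f\ge-3$ that satisfies Assumption 2 with $L_1=1$ and equals $\langle v,x-q\rangle$ near each $q\in Q$.*

**Corollary 3.5 (Lower Bounds).** *Let $d\ge2$ and $\varepsilon<1$. Consider smooth functions satisfying Assumption 2 with $L_1=1$ and $\Delta\le3$. Take a deterministic method that receives derivatives of all orders and must query a point with $\|g\|\le\varepsilon$.*

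1. *The method needs at least $d$ queries in the worst case.*
2. *If its queries lie in $x_0$ plus the span of the gradients and Hessian-vector products already seen, then it has no finite worst-case bound.*

The second part applies already for $d=2$. It includes scaled gradient methods with any deterministic scaling and line search.

## 4 Conclusions

Hessian smoothness along the gradient makes the gradient norm weakly convex. That is enough for the accuracy exponent $3/2$, using the oracle of Hessian-aware scaling. Adding the Hessian-gradient condition bounds the Hessian from above in all directions. Alone, that condition supports gradient descent if imposed everywhere, and fails to do so if imposed only at points of positive curvature.

**Limitations and Future Directions.** Our results concern oracle complexity, and we report no experiments. Algorithm 1 has large constants, requires $L_2$ and a bound on $\log\Lambda$, and computes centers of gravity, which is expensive. Because of the factor $d$, Theorem 3.2 improves on dimension-free bounds only when $\varepsilon$ is small relative to $d$. We do not know whether that factor can be reduced to the $d^{1/3}$ of [1], or removed when full Hessians are available. We have also not proved a lower bound matching Theorem 3.2 in fixed dimension.

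## A Additional Material for Section 2

### A.1 Proof of Theorem 2.1

Fix $x$ and a unit vector $v$. Let $g_s$ and $H_s$ be the gradient and Hessian at $x+sv$, and put
$$m(s)=\langle H_sv,g_s\rangle=\frac{d}{ds}\frac{\|g_s\|^2}{2}.$$
Since $f$ is only $C^2$, we approximate $m$ by the $C^1$ functions
$$m_t(s)=t^{-1}\langle v,\,g_s-g(x+sv-tg_s)\rangle,\qquad t>0.$$
They converge pointwise to $m$ as $t\to0$. With $H_s^t=H(x+sv-tg_s)$,
$$m_t'(s)=t^{-1}\langle v,(H_s-H_s^t)v\rangle+\langle H_s^tv,H_sv\rangle.$$
By Assumption 1, the first term has absolute value at most $L_2\|g_s\|$. The second converges to $\|H_sv\|^2$, locally uniformly in $s$. Integrating and letting $t\to0$ gives, for $a<b$,
$$\Big|m(b)-m(a)-\int_a^b\|H_sv\|^2\,ds\Big|\le L_2\int_a^b\|g_s\|\,ds.\tag{4}$$
So $m$ is locally Lipschitz, and $m'\ge\|H_sv\|^2-L_2\|g_s\|$ almost everywhere.

For $\eta>0$, let $n(s)=(\|g_s\|^2+\eta^2)^{1/2}$. Then $n'=m/n$ is locally Lipschitz, and $|n'|\le\|H_sv\|$. Almost everywhere,
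$$n''=\frac{m'-(n')^2}{n}\ge-\frac{L_2\|g_s\|}{n}\ge-L_2.$$
Hence $n(s)+L_2s^2/2$ is convex. Letting $\eta\to0$ proves the theorem. ∎

### A.2 Proof of Theorem 2.2

Let $G=\|g(x)\|$, fix $r>0$, and put $\eta=G/r+L_2r/2$. Take $y$ and $\mu$ as in (2), with $c=L_2r/2$. We claim that
$$\lambda_{\max}(H(y))\le L_1+2\eta/\sqrt3.\tag{5}$$
If $y$ is interior to the ball, then $H(y)\preceq cI$, and (5) holds.

Otherwise $y=x+re$ for a unit vector $e$, and $g(y)=\mu re$. Let $S=H(y)-\mu I$. Since $y$ maximizes $f$ on the sphere, $\langle w,Sw\rangle\le0$ for all $w\perp e$. The gradient bound in (1), for the step from $y$ to $x$, reads $\|g(x)+rSe\|\le L_2r^2/2$. Thus $\|Se\|\le\eta$.

Write $Se=ae+b$ with $b\perp e$, so that $a^2+\|b\|^2\le\eta^2$. The curvature hypothesis at $y$ gives $\mu+a\le L_1$. For a unit vector $v$ at angle $\theta$ to $e$,
$$
\begin{aligned}
\langle v,H(y)v\rangle&\le\mu+a\cos^2\theta+2\|b\|\,|\sin\theta\cos\theta|\\
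&\le L_1-a\sin^2\theta+2\|b\|\,|\sin\theta\cos\theta|\\
&\le L_1+\eta\sqrt{4\sin^2\theta-3\sin^4\theta}\ \le\ L_1+2\eta/\sqrt3.
\end{aligned}
$$
This proves (5).

By (1), $\lambda_{\max}(H(x))\le L_1+2\eta/\sqrt3+L_2r$. Take $r=\sqrt{G/L_2}$, or let $r\to0$ if $G=0$. The bound becomes $L_1+(1+\sqrt3)\sqrt{L_2G}$, which proves the first claim.

For the second claim, follow the gradient flow $\dot\gamma=-g(\gamma)$ from $x$. It exists for all $t\geq 0$, because $\|\gamma(t)-x\|^2\le t\,(f(x)-\inf f)$. Along it, $\frac{d}{dt}\|g\|^2\ge-2L_1\|g\|^2$. Therefore
$$f(x)-\inf f\ge\int_0^\infty G^2e^{-2L_1t}\,dt.$$
So $G^2\le2L_1\Delta$ whenever $f(x)\le f(x_0)$. ∎

### A.3 Proof of Lemma 2.3

Replace $f$ by $(f(x_0+D\,\cdot)-\inf f)/(L_2D^3)$. We may then assume that $x_0=0$, $L_2=D=1$ and $f\ge0$, and that $f(0)$, $\|g(0)\|$ and $\|H(0)\|$ are at most 1. All constants $C_i$ below are absolute.

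*Function values.* Let $y$ maximize $f-\frac12\|\cdot\|^2$ on $B(0,3)$. By (2), the bounds (1) apply to the step from $y$ to $0$. Taken in order, they bound $\|H(y)\|$, $\|g(y)\|$ and $f(y)$ by absolute constants. Hence $f\le f(y)+9/2\le C_1$ on $B(0,3)$.

*Curvature.* For $x\in B(0,2)$, let $y$ maximize $f-(C_1+1)\|\cdot-x\|^2$ on $B(x,1)$. This function is negative on the boundary and nonnegative at $x$. So $y$ is interior, and $H(y)\preceq2(C_1+1)I$. By (2) and (1), $H(x)\preceq C_2I$.

*Gradients.* For $x\in B(0,2)$ with $g(x)\ne0$, apply (1) to a step of length one. This gives $0\le C_1-\|g(x)\|+C_2/2+1/6$. So $\|g\|\le C_3$ on $B(0,2)$.

*Continuity.* The convex function $\|g\|+\frac12\|\cdot\|^2$ takes values in $[0,C_3+2]$ on $B(0,2)$. Its gradient, where it exists in $B(0,1)$, therefore has norm at most $C_3+2$. It follows that $\|Hg\|\le C_3(C_3+3)=C_4$ on $B(0,1)$. For $x$ and $y=x+rv$ in this ball, Cauchy–Schwarz and (4) give
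$$\|g(y)-g(x)\|^2\le r\int_0^r\|H_sv\|^2\,ds\le(2C_4+2C_3)\,r.$$
Undoing the scaling finishes the proof. ∎

### A.4 Examples

Suppose that $\phi\in C^2(\mathbb R)$ satisfies
$$|\phi''(s-t\phi'(s))-\phi''(s)|\le t\qquad\text{for all }s\in\mathbb R,\ t\ge0.\tag{6}$$
For any $\omega>0$, the function $f(x)=x_1+\omega^{-2}\phi(\omega x_2)$ has $\|g\|\ge1$ and satisfies Assumption 1 with $L_2=1$.

First take $\phi=\cos$. Assumption 2 holds with $L_1=1/\omega$. At $x_2=\pi/\omega$, we have $\lambda_{\max}(H)=1=\sqrt{L_2\|g\|}$. Letting $\omega\to\infty$ shows that the constant in Theorem 2.2 is at least 1.

Next let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $M>0$, take $\phi'(0)=0$ and $\phi''(s)=-M\chi(M^{-2}\log|s|)$. Then $s-t\phi'(s)=(1+\tau)s$ with $0\le\tau\le Mt$, which gives (6). The function $f$ is concave, so Assumption 2 holds with $L_1=0$. Yet at the origin, $\|g\|=1$ and $\lambda_{\min}(H)=-M$.

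Finally, for $\omega\ge2$, consider the lower bounded function
$$f(x)=\tfrac12x_1^2+\omega^{-2}\sin^2(x_1)\cos(\omega x_2).$$
Its Hessian is a Lipschitz function of $(x_1,\omega x_2)$, uniformly in $\omega$. Also $\omega|\partial_2f|\le|x_1|\le2|\partial_1f|$. So Assumption 1 holds with an absolute constant, while $L_H\ge\omega$.

## B Additional Material for Section 3

### B.1 Proof of Lemma 3.1

Replace $f$ by $(f(x_k+R_k\,\cdot)-f(x_k))/(\|g_k\|R_k)$. In the new variables, $x_k=0$, $f(0)=0$ and $\|g(0)\|=\beta=R_k=1$. Assumption 1 holds with constant $\ell=10^{-5}$, and $\Psi=f+4\|g\|^{3/2}$. Since $\Psi(0)=4$, we must show that $\Psi(y)\le3.92$.

Write $z=z_k$, $\rho=\|z\|$ and $\nu=\|g(z)\|$. Strong convexity gives $1=P_k(0)\ge P_k(z)+\frac{1-\ell}{2}\rho^2$. Hence
$$\nu\le1,\qquad\rho\le1.001\sqrt{1-\nu}.\tag{7}$$
On the segment $[0,z]$, convexity gives $\|g\|\le P_k\le1$. Therefore $f(z)\le\rho$.

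**Reduced Gradient Case.** Suppose $\nu\le0.9$. Using $\nu^{3/2}\le\nu$,
$$\Psi(z)\le4+1.001\sqrt{1-\nu}-4(1-\nu).$$
On $[0,0.9]$, the right side is largest at $\nu=0.9$, where it is below $3.92$.

From now on, suppose $\nu>0.9$, so that $\rho\le0.317$. Put $u=g(z)/\nu$ and $a=\langle u,H(z)u\rangle$. Optimality of $z$ gives $H(z)u=-z$. Thus $\|H(z)u\|=\rho$ and $|a|\le\rho$. For $y=z-ju$, the bounds (1) yield
$$f(y)\le\rho-\nu j+\frac{aj^2}{2}+\frac{\ell j^3}{6},\qquad\|g(y)\|\le\sqrt{\nu^2-2\nu aj+\rho^2j^2}+\frac{\ell j^2}{2}.$$

**Short Step Case.** Suppose $a\ge-1/20$, and take $j=1$. By (7), $\rho^2\le(1+\nu)(1-\nu)$, so $\nu^2+\rho^2\le1$. Hence
$$\|g(y)\|\le\sqrt{1.1}+\ell/2\le1.05,\qquad f(y)\le\tfrac32(0.317)-0.9+\ell/6\le-0.42.$$
This gives $\Psi(y)\le-0.42+4(1.05)^{3/2}<3.89$.

**Negative Curvature Case.** Suppose $a<-1/20$, and take $j=1600$. Then
$$f(y)\le0.317-1440-64000+6827<-58000,$$
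$$\|g(y)\|\le1+0.317\cdot1600+12.8<23^2.$$
This gives $\Psi(y)<-58000+4\cdot23^3<0$. ∎

### B.2 Proof of Theorem 3.2

Rescale $x$ and $f$ so that $L_2=\varepsilon=1$. Then $\beta=10^5$, and $\Delta$, $\|g(x_0)\|$ and $\|H(x_0)\|$ are all at most $\Lambda$. Every point evaluated before termination has $\|g\|>1$. At such a point $y$, the oracle provides
$$\nabla P_k(y)=H(y)g(y)/\|g(y)\|+\beta(y-x_k).$$

Let $E=\Psi(x_0)-\inf f\le2\Lambda^{3/2}$ and $D=10^5\Lambda^{3/2}$. By Lemma 2.3, there is $M=\mathcal O(D^2)$ such that, on $B(x_0,D)$,
$$
\begin{gathered}
\|g\|\le M,\qquad\|g(x)-g(y)\|\le M\|x-y\|^{1/2},\\
|\Psi(x)-\Psi(y)|\le M\|x-y\|+M^{3/2}\|x-y\|^{1/2}.
\end{gathered}\tag{8}
$$

**Inexact Descent.** We show by induction that every completed iteration satisfies
$$\Psi(x_{k+1})\le\Psi(x_k)-0.05\,\|g_k\|R_k.\tag{9}$$
Suppose (9) holds for all earlier iterations. Then $\sum_{i<k}R_i\le20E$ and $4R_k\le\Psi(x_k)-\inf f\le E$. Since $\|x_{i+1}-x_i\|\le1602R_i$,
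$$B(x_k,1602R_k)\subset B(x_0,1602\cdot21E)\subset B(x_0,D).$$
So (8) applies to all points of iteration $k$, and to the point $y$ of Lemma 3.1.

On $B(x_k,2R_k)$, we have $0\le P_k\le3M$. By (3) and strong convexity,
$$P_k(w_k)-P_k(z_k)\le\delta\triangleq6M(1-1/e)^{N/d},\qquad\|w_k-z_k\|\le\sqrt\delta.$$
Let $j$ be the index of $y$ in Lemma 3.1, with $j=0$ if $y=z_k$. Let $\tilde y$ be the trial point with the same index. If $j>0$, then $\|g(z_k)\|\ge0.9$, and
$$\Big\|\frac{g(w_k)}{\|g(w_k)\|}-\frac{g(z_k)}{\|g(z_k)\|}\Big\|\le\frac{2\|g(w_k)-g(z_k)\|}{\|g(z_k)\|}\le3M\delta^{1/4}.$$
In all cases, $\|\tilde y-y\|\le\sqrt\delta+3DM\delta^{1/4}$.

Both $D$ and $M$ are bounded by fixed powers of $\Lambda\ge2$. So, by (8), a large enough absolute constant $C$ in $N\ge Cd\log\Lambda$ ensures that $\delta\le1$ and
$$|\Psi(\tilde y)-\Psi(y)|\le0.03/\sqrt\beta\le0.03\,\|g_k\|R_k.$$
Since $\Psi(x_{k+1})\le\Psi(\tilde y)$, Lemma 3.1 gives (9).

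**The First Iteration.** The gap $E$ may be much larger than $\Delta$, but one iteration removes the excess. Let $r=(\Delta/\beta)^{1/3}$, which is positive because $g(x_0)\ne0$. Let $q$ minimize the coercive function $f+(\Delta/r)\|\cdot-x_0\|$. Then
$$f(q)\le f(x_0),\qquad\|q-x_0\|\le r,\qquad\|g(q)\|\le\Delta/r=\beta r^2.$$
Put $T=\frac32\beta r^2+1$. Then $P_0(q)\le T-1$, and so $P_0(w_0)\le T$. By convexity, $\|g\|\le P_0\le T$ on the segment $[q,w_0]$. This segment has length at most $2\sqrt{2T/\beta}$. Therefore
$$\Psi(x_1)-\inf f\le\Psi(w_0)-\inf f\le\Delta+(2\sqrt2+4)\frac{T^{3/2}}{\sqrt\beta}=\mathcal O(1+\Delta).$$

**Counting.** By (9), each later iteration lowers $\Psi$ by at least $0.05/\sqrt\beta$. Since $\Psi\ge\inf f$, there are $\mathcal O(1+\Delta)$ iterations. Each uses at most $N+3$ evaluations. Undoing the scaling replaces $\Delta$ by $\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2}$. ∎

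### B.3 Proof of Proposition 3.3

For $\eta>0$, the gradient of $(\|g\|^2+\eta^2)^{1/2}$ has norm at most $L_1$. Letting $\eta\to0$ shows that $\|g\|$ is $L_1$-Lipschitz.

Let $G=\|g(x)\|$, and let $\gamma$ be the gradient flow from $x$. Since $\|\ddot\gamma\|=\|Hg\|\le L_1\|\dot\gamma\|$,
$$Ge^{-L_1s}\le\|\dot\gamma(s)\|\le Ge^{L_1s}.$$
Put $a=L_1t\le1/4$. Integrating gives
$$f(\gamma(t))\le f(x)-\frac{1-e^{-2a}}{2L_1}G^2,\qquad\|\gamma(t)-(x-tg(x))\|\le\frac{e^a-1-a}{L_1}G.$$
Both $\gamma(t)$ and $x-tg(x)$ lie in $B(x,(e^a-1)G/L_1)$, where $\|g\|\le e^aG$. Hence
$$f(x-tg(x))-f(x)\le\frac{G^2}{L_1}\Big(e^a(e^a-1-a)-\frac{1-e^{-2a}}{2}\Big).$$
Now $e^a(e^a-1-a)\le e^{2a}a^2/2\le a^2$, and $(1-e^{-2a})/2\ge a-a^2$. The right side is therefore at most $-t(1-2a)G^2\le-tG^2/2$. Summing over iterations gives the complexity bound. ∎

### B.4 Proof of Theorem 3.4

Choose $\phi\in C^\infty(\mathbb R)$ with $\phi(s)=s-s^2/2$ on $[-\frac12,\frac12]$, $|\phi''|\le1$ and $\phi\ge-3$. The function $f_0(x)=\phi(\langle e,x\rangle)$ has Hessian norm at most 1 and is invariant under translations in $e^\perp$.

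Fix $\delta\in(0,\frac12)$ so that the balls $B(q,\delta)$, $q\in Q$, are disjoint. It suffices to modify $f_0$ in the interior of $B(0,\delta)$ so that it equals $\langle v,x\rangle$ near $0$ and has $\langle g,Hg\rangle\le0$ on the ball. We then repeat the modification around each $q$. The idea is to rotate the gradient slowly across many length scales, and to absorb the resulting curvature in a small concave term.

**Rotating the Gradient.** Fix a smooth curve $a$ on the unit sphere with $a=v$ on $(-\infty,1]$ and $a=e$ on $[2,\infty)$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[3,\infty)$, and $\chi,\chi'>0$ on $[1,2]$. For $\gamma\in(0,\frac14]$ and $T\ge2$, write $r=\|x\|$ and define
$$\psi(r)=\gamma\int_0^r\chi\Big(\frac{\log s}{T}\Big)ds,\qquad F(x)=\Big\langle a\Big(\frac{\log r}{T}\Big),x\Big\rangle-\psi(r).$$
The function $\psi$ is convex and nondecreasing, and it vanishes for $r\le1$. Let $\mathcal A=\{T\le\log r\le2T\}$. We claim that, for fixed $\gamma$ and large $T$,
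$$\langle\nabla F,\nabla^2F\,\nabla F\rangle<0\quad\text{on }\mathcal A.\tag{10}$$

Let $\xi=x/r$ and $\Pi=I-\xi\xi^\top$. Evaluate $a$, $\chi$ and their derivatives at $(\log r)/T$. Differentiation gives
$$\nabla F=a+b\xi,\qquad r\nabla^2F=b\,\Pi+\frac{\Pi a'\xi^\top+\xi(\Pi a')^\top}{T}+c\,\xi\xi^\top,$$
where
$$b=\frac{\langle a',\xi\rangle}{T}-\gamma\chi,\qquad c=\frac{\langle a',\xi\rangle-\gamma\chi'}{T}+\frac{\langle a'',\xi\rangle}{T^2}.$$
Put $h=\|\Pi a\|$ and $\varrho=\langle\nabla F,\xi\rangle$. For large $T$ we have $|b|\le\frac12$. Then $|\varrho|\le2$ and $h^2+\varrho^2=\|\nabla F\|^2\ge\frac14$. Since $a'\perp a$,
$$|\langle a',\xi\rangle|\le\|a'\|h,\qquad|\langle\Pi a',\Pi a\rangle|=|\langle a',\xi\rangle\langle a,\xi\rangle|\le\|a'\|h.$$
Let $\kappa>0$ be the minimum of $\gamma\min\{\chi,\chi'\}$ on $[1,2]$. For a constant $C$ depending only on the curve $a$,
$$
\begin{aligned}
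r\langle\nabla F,\nabla^2F\,\nabla F\rangle&=bh^2+\frac{2\varrho}{T}\langle\Pi a',\Pi a\rangle+c\varrho^2\\
&\le-\kappa h^2-\frac{\kappa\varrho^2}{T}+\frac{Ch}{T}+\frac{C}{T^2}\\
&\le-\frac{\kappa}{4T}+\frac{C+C^2/(2\kappa)}{T^2}.
\end{aligned}
$$
The last step uses $Ch/T\le\kappa h^2/2+C^2/(2\kappa T^2)$ and $T\ge2$. This proves (10).

**Gluing.** Let $\zeta$ be a smooth cutoff that equals 1 on $B(0,\delta/2)$ and is supported in the interior of $B(0,\delta)$. Let $\eta$ be a smooth function that equals 0 for $\log r\le T$ and 1 for $\log r\ge2T$. For $0<\lambda<\frac\delta2\exp(-3T)$, define on $B(0,\delta)$
$$f(x)=\Big\langle a\Big(\frac{\log(r/\lambda)}{T}\Big),x\Big\rangle-\zeta(x)\,\lambda\psi(r/\lambda)-\tfrac12\,\eta(x/\lambda)\langle e,x\rangle^2.$$
This function is smooth. It equals $\langle v,x\rangle$ for $r\le\lambda$, and it equals $f_0$ near $r=\delta$. We choose $\gamma$, then $T$, then $\lambda$, and check three regions.

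- On $\delta/2\le r\le\delta$, the function $\lambda\psi(r/\lambda)$ is affine in $r$, with slope $\gamma$ and values in $[0,\gamma\delta]$. So $\|f-f_0\|_{C^2}\le C_\delta\gamma$ there, independently of $T$ and $\lambda$. For $f_0$, we have $\langle g,Hg\rangle\le-\frac14$ on this region. For small $\gamma$, the quantity therefore remains negative for $f$.
- On $\lambda\mathcal A$, we have $f(\lambda y)/\lambda=F(y)-\frac\lambda2\eta(y)\langle e,y\rangle^2$. This converges to $F$ in $C^2(\mathcal A)$ as $\lambda\to0$. With $T$ chosen so that (10) holds, compactness gives $\langle g,Hg\rangle<0$ for small $\lambda$.
- On the rest of $B(0,\delta/2)$, the function is locally $\langle v,x\rangle-\lambda\psi(r/\lambda)$ or $f_0(x)-\lambda\psi(r/\lambda)$. Both have negative semidefinite Hessians there.

Thus $\langle g,Hg\rangle\le0$ on the whole ball. Finally, $f\ge-\delta-\gamma\delta-\delta^2/2>-3$ on it. ∎

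### B.5 Proof of Corollary 3.5

Let the first query be $x_0=0$, and fix a unit vector $v$. Answer every query with value $0$, gradient $v$, and all higher derivatives zero.

For the first part, let $Q$ consist of the first $d-1$ queries. Since $0\in Q$, the set $Q\cup\{v\}$ spans at most $d-1$ dimensions. Choose a unit vector $e$ orthogonal to it.

For the second part, every query lies on the line $\mathbb Rv$. Let $Q$ consist of the first $K$ queries, for any $K$, and choose any unit vector $e\perp v$.

In both cases, Theorem 3.4 gives an admissible function that agrees with all the answers. It has $\|g\|=1>\varepsilon$ on $Q$. ∎
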